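\documentclass{article}

\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\meanv}[1]{\left\langle#1\right\rangle}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\bS}{\bm{\mathcal{S}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Free energy of the Hopfield model with planted patterns:\\ one inequality for teacher and student}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Boltzmann machine that learns one pattern from finitely many examples is described by a Hopfield model whose patterns are Curie--Weiss samples. Alemanno, Camanzi, Manzan and Tantari computed its limiting free energy by a saddle point method for random integrals. We give an elementary proof of their theorem, about one page long. It rests on one inequality, obtained by completing a square, which we apply first to the teacher and then to the student. The proof contains no integrals and assumes no result on the Curie--Weiss model. It gives convergence in $L^1$ at all temperatures and external fields, including the low temperature, zero field case that the original statement excludes.
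\end{abstract}

\section{Introduction}

How much must one know about a teacher in order to compute the free energy of its student? Do the two machines need separate analyses? For the Hopfield model with finitely many planted patterns, it is enough to know that the teacher treats all sites alike and that the absolute magnetization of an example concentrates. Since the teacher is itself a Hopfield model with one pattern, the estimate that solves the student also gives this concentration.

The thermodynamics of the Hopfield model \cite{hopfield} with a fixed number of patterns goes back to \cite{pf,ags}. The free energy with an extensive number of independent uniform patterns was identified only recently \cite{ali}. In the teacher--student problem \cite{bgst,acmt} the patterns are training examples, and their entries are correlated. The main theorem of \cite{acmt} says that finitely many such examples give the same free energy as patterns with independent biased entries.

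The proof in \cite{acmt} writes the partition function as a Gaussian integral. It then establishes a uniform law of large numbers by Fourier expansion (Lemmas 1 and 2 there), tail bounds on the integrand (Lemma 3), and a Laplace method for random exponents, first on compact sets and then on the whole space (Propositions 8 and 9). The limits of the one- and two-point functions of the Curie--Weiss model are taken as known. Another route is offered by \cite{gr}, where a general theory of inhomogeneous mean-field systems gives a variational formula once the empirical law of the pattern entries converges. That convergence has to be supplied separately, for instance from propagation of chaos for the Curie--Weiss model (see \cite{jklm} and its references).

In this work one inequality replaces both the asymptotic analysis of the student and the imported results on the teacher. The ingredients are classical. Completing the square is the basis of the approximating Hamiltonian method used in \cite{pf}. Combining it with the fact that a magnetization takes only $N+1$ values is Guerra's argument for the Curie--Weiss free energy \cite[Section 2]{guerra} (see also \cite{barra}), which is the closest antecedent of ours. Grouping sites by their pattern entries is the sublattice device of \cite{vhk}. Our two-moment count is a finite-alphabet form of a standard argument for exchangeable variables \cite[Proposition 2.2]{sznitman}, and second moments are used in \cite{acmt} too. What we add is the way these fit together. We keep Guerra's estimate as a bound on the probability of each value of the overlap, so that it serves both machines. We also orient each example by the sign of its magnetization, which removes all case distinctions on temperature and fields.

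The rest of this Introduction defines the model. Section \ref{sec:results} states the theorem and two complements, and Section \ref{sec:proofs} proves them.

\medskip

Fix $M\geq 1$. As in \cite{acmt}, we multiply all variables at site $i$ by the $i$-th entry of the teacher's pattern, so that this pattern becomes $\bm 1=(1,\dots,1)$. The training set is an array $\bS=(s^\mu_i)\in\{-1,1\}^{M\times N}$. Its rows $\bs^\mu\in\{-1,1\}^N$ are the examples, and its columns are written $\bs_i\in\{-1,1\}^M$. Given $\hat\beta>0$, $h\in\mathbb R$ and $\bm\epsilon\in\{-1,1\}^M$, the teacher draws $\bS$ with probability
\begin{equation}\label{eq:teacher}
\PP(\bS)=\prod_{\mu=1}^M z_\mu^{-1}\exp\Big(\frac{\hat\beta}{N}\sum_{i<j}s^\mu_is^\mu_j+h\epsilon^\mu\sum_{i}s^\mu_i\Big),
\end{equation}
where $z_\mu$ normalizes the $\mu$-th factor. We write $\E$ for the corresponding expectation. Given $\beta>0$ and $\lambda\in\mathbb R$, the student draws $\bxi\in\{-1,1\}^N$ with probability
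\begin{equation}\label{eq:student}
\hat P(\bxi|\bS)=Z(\bS)^{-1}\exp\Big(\frac{\beta}{N}\sum_{\mu=1}^M\sum_{i<j}s^\mu_is^\mu_j\xi_i\xi_j+\lambda\sum_i\xi_i\Big),
\end{equation}
where the partition function $Z(\bS)$ is the sum of the exponential over $\bxi$. The magnetizations of the examples and the vector of their overlaps with the student are
\begin{equation}
m^\mu=\frac1N\sum_{i}s^\mu_i,\qquad \bq=\bq(\bxi)=\frac1N\sum_{i}\xi_i\bs_i\in[-1,1]^M .
\end{equation}
Each $m^\mu$ takes $N+1$ values, and $\bq$ takes at most $(N+1)^M$.

\section{Results}\label{sec:results}

\subsection{Free energy with finitely many examples}

Let $m_0$ be any global maximizer over $\mathbb R$ of
\begin{equation}
\phi_h(x)=\log2+\log\cosh(\hat\beta x+h)-\frac{\hat\beta x^2}{2}.
\end{equation}
It satisfies $m_0=\tanh(\hat\beta m_0+h)$, so $|m_0|<1$. Let $\meanv{\cdot}_{\bs}$ be the average over a vector $\bs\in\{-1,1\}^M$ with i.i.d.\ entries of mean $m_0$, whose law is $\pi(\bsig)=\prod_\mu\frac12(1+\sigma^\mu m_0)$. Set
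\begin{equation}
g(\bp)=\log2-\frac{\beta\bp^2}{2}+\meanv{\log\cosh(\beta\bs\cdot\bp+\lambda)}_{\bs},\qquad\bp\in\mathbb R^M .
\end{equation}

\begin{thm}\label{thm:main}
For all $\beta,\hat\beta>0$, $\lambda,h\in\mathbb R$ and $\bm\epsilon\in\{-1,1\}^M$,
\begin{equation}
\lim_{N\to\infty}\E\,\Big|\frac1N\log Z(\bS)-\sup_{\bp\in\mathbb R^M}g(\bp)\Big|=0 .
\end{equation}
In particular $\frac1N\E\log Z(\bS)\to\sup g$, whatever the value of $\bm\epsilon$.
\end{thm}

Theorem 1 of \cite{acmt} is the last assertion for $\hat\beta=\beta$, under the assumption that $\beta\le1$ or that $\lambda$ and $h$ are both nonzero. (At $\beta=0$ both sides equal $\log(2\cosh\lambda)$ and there is nothing to prove.) The case $\hat\beta\neq\beta$ covers the finite-$M$ formula for mismatched temperatures in Section 2.3 of that paper.

\subsection{Alignment of the student with the examples}

The next two statements are not needed for Theorem \ref{thm:main}. The first is a by-product of its proof. It is a counterpart of the statement on these overlaps in \cite[Proposition 1]{acmt}, and it allows $g$ to have several maximizers. Put $\eta^\mu=-1$ if $m^\mu<0$, and $\eta^\mu=1$ otherwise.

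\begin{proposition}\label{prop:overlap}
Suppose $m_0\geq0$. Under the joint law of $(\bS,\bxi)$, the distance from $(\eta^\mu q^\mu)_{\mu\le M}$ to the set of global maximizers of $g$ tends to $0$ in probability.
\end{proposition}

In the Bayes optimal learning problem the maximizers are explicit. For $\beta>1$ this is \cite[Proposition 4]{acmt}. We derive it from the positivity of relative entropy.

\begin{proposition}\label{prop:max}
If $\hat\beta=\beta$ and $\lambda=h=0$, the global maximizers of $g$ are exactly $\pm m_0\bm 1$.
\end{proposition}

Thus, with no symmetry-breaking field at all, the student has asymptotically the same overlap with every oriented example.

\section{Proofs}\label{sec:proofs}

We begin with the inequality that is used throughout. For any array $\bS$, put $\tilde Z=e^{\beta M/2}Z(\bS)$ and
\begin{equation}
g_{\bS}(\bp)=\log2-\frac{\beta\bp^2}{2}+\frac1N\sum_{i}\log\cosh(\beta\bs_i\cdot\bp+\lambda).
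\end{equation}
Restoring the diagonal terms in (\ref{eq:student}) gives $\tilde Z\hat P(\bxi|\bS)=\exp(\beta N\bq^2/2+\lambda\sum_i\xi_i)$. Since $\bq^2-(\bq-\bp)^2=2\bq\cdot\bp-\bp^2$, we get
\[
\tilde Z\sum_{\bxi}\hat P(\bxi|\bS)\,e^{-\beta N(\bq-\bp)^2/2}
=e^{-\beta N\bp^2/2}\sum_{\bxi}\prod_i e^{\xi_i(\beta\bs_i\cdot\bp+\lambda)}=e^{Ng_{\bS}(\bp)} .
\]
The factor $e^{-\beta N(\bq-\bp)^2/2}$ lies in $(0,1]$ and equals $1$ when $\bq=\bp$. Therefore
\begin{equation}\label{eq:key}
\boxed{\;\hat P(\bq=\bp\,|\,\bS)\;\le\;\frac{e^{Ng_{\bS}(\bp)}}{\tilde Z}\;\le\;1\qquad\text{for all }\bp\in\mathbb R^M.\;}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Changing the sign of $m_0$ turns $g(\bp)$ into $g(-\bp)$ and preserves $\sup g$. We may therefore replace $m_0$ by $|m_0|$.

\medskip\noindent\emph{Step 1: the teacher.}
The law of $\bs^\mu$ is the special case of (\ref{eq:student}) with the single pattern $\bm 1$ and parameters $(\hat\beta,h\epsilon^\mu)$. In that case $\bq$ is $m^\mu$ and $g_{\bS}$ is $\phi:=\phi_{h\epsilon^\mu}$. The left inequality of (\ref{eq:key}) at $x$ and the right one at a maximizer of $\phi$ give
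\[
\PP(m^\mu=x)\le e^{-N(\max\phi-\phi(x))}.
\]
Every maximizer of $\phi$ has absolute value $m_0$ (Lemma \ref{lem:m0} below). So, given $\delta>0$, the continuous function $\max\phi-\phi$ is at least some $c>0$ on the compact set of $x\in[-1,1]$ with $\big||x|-m_0\big|\geq\delta$. The probability that $m^\mu$ lies in this set is at most $(N+1)e^{-cN}$. Hence $|m^\mu|\to m_0$ in probability.

From now on, replace $\bs^\mu$ by $-\bs^\mu$ whenever $m^\mu<0$. This changes neither $Z(\bS)$ nor $\hat P(\cdot|\bS)$. The examples are still independent, the law of each is still invariant under permutations of the sites, and now $m^\mu\to m_0$ in probability.

\medskip\noindent\emph{Step 2: the columns.}
Fix $\bsig\in\{-1,1\}^M$. Let $n=N\nu(\bsig)$ be the number of sites with $\bs_i=\bsig$, and let $n^\mu=N(1+\sigma^\mu m^\mu)/2$ be the number with $s^\mu_i=\sigma^\mu$. For $k=1,2$ and $N\geq2$, permutation invariance and the independence of the examples give
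\begin{equation}\label{eq:count}
\frac{\E\binom nk}{\binom Nk}
=\PP(\bs_i=\bsig\ \ \forall i\le k)
=\prod_{\mu}\PP(s^\mu_i=\sigma^\mu\ \ \forall i\le k)
=\prod_\mu\frac{\E\binom{n^\mu}k}{\binom Nk}.
\end{equation}
For $0\le a\le N$, the ratio $\binom ak/\binom Nk$ is within $1/N$ of $(a/N)^k$. By Step 1 and bounded convergence, (\ref{eq:count}) thus gives $\E\,\nu(\bsig)^k\to\pi(\bsig)^k$ for $k=1,2$. So $\nu(\bsig)\to\pi(\bsig)$ in $L^2$, and
\[
D:=\sum_{\bsig}|\nu(\bsig)-\pi(\bsig)|\qquad\text{satisfies}\qquad\E D\to0 .
\]

\medskip\noindent\emph{Step 3: the student.}
Let $C=\beta M+|\lambda|$. Since $0\le\log\cosh t\le|t|$, for $\bp\in[-1,1]^M$ we have
\begin{equation}\label{eq:close}
|g_{\bS}(\bp)-g(\bp)|=\Big|\sum_{\bsig}\big(\nu(\bsig)-\pi(\bsig)\big)\log\cosh(\beta\bsig\cdot\bp+\lambda)\Big|\le CD .
\end{equation}
The function $g$ tends to $-\infty$ at infinity, so it has a maximizer $\bp^*$. This point lies in $[-1,1]^M$, because $\nabla g(\bp^*)=0$ reads $\bp^*=\meanv{\bs\tanh(\beta\bs\cdot\bp^*+\lambda)}_{\bs}$. Let $\bp'\in[-1,1]^M$ be a most likely value of $\bq$ given $\bS$. Its probability is at least $(N+1)^{-M}$. The right inequality of (\ref{eq:key}) at $\bp^*$ and the left one at $\bp'$ give
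\[
g_{\bS}(\bp^*)\le\frac1N\log\tilde Z\le g_{\bS}(\bp')+\frac{M\log(N+1)}N .
\]
By (\ref{eq:close}) and $g(\bp')\le g(\bp^*)=\sup g$,
\[
\Big|\frac1N\log Z(\bS)-\sup g\Big|\le CD+\frac{M\log(N+1)}{N}+\frac{\beta M}{2N}.
\]
The expectation of the right side tends to $0$ by Step 2.
\end{proof}

It remains to check the calculus fact used in Step 1.

\begin{lemma}\label{lem:m0}
All global maximizers of $\phi_h$ and of $\phi_{-h}$ have the same absolute value.
\end{lemma}

\begin{proof}
Let $\psi=\phi_{|h|}$. We have $\phi_{\pm h}(x)\le\psi(|x|)$, with equality for at least one of $x$ and $-x$. So the absolute value of a maximizer of $\phi_{\pm h}$ maximizes $\psi$ on $[0,\infty)$. On this half-line $\psi'(x)=\hat\beta\,(\tanh(\hat\beta x+|h|)-x)$ is strictly concave, nonnegative at $0$, and negative for $x\geq1$. If $a\geq0$ is its largest zero, then $\psi'>0$ on $(0,a)$ and $\psi'<0$ on $(a,\infty)$. Hence $a$ is the only maximizer of $\psi$ on $[0,\infty)$.
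\end{proof}

The proof of Theorem \ref{thm:main} is now complete, and we turn to the two complements.

\begin{proof}[Proof of Proposition \ref{prop:overlap}]
The reversal of examples in Step 1 turns $q^\mu$ into $\eta^\mu q^\mu$, so we work with the oriented examples. Given $\delta>0$, let $K$ be the compact set of points of $[-1,1]^M$ at distance at least $\delta$ from the maximizers of $g$. There is $c>0$ with $g\le g(\bp^*)-c$ on $K$. By (\ref{eq:key}) and (\ref{eq:close}), for $\bp\in K$,
\[
\hat P(\bq=\bp\,|\,\bS)\le e^{N(g_{\bS}(\bp)-g_{\bS}(\bp^*))}\le e^{-N(c-2CD)} .
\]
Hence $\E\,\hat P(\bq\in K|\bS)\le\PP(4CD>c)+(N+1)^Me^{-cN/2}$, which tends to $0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:max}]
For $\bp\in\mathbb R^M$, consider the probability distribution
\[
\rho_{\bp}(\bsig)=\frac{\cosh(\beta\bsig\cdot\bp)}{\prod_\mu2\cosh(\beta p^\mu)},\qquad\bsig\in\{-1,1\}^M .
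\]
Then $g(\bp)=\log2+\sum_\mu\phi_0(p^\mu)+\meanv{\log\rho_{\bp}(\bs)}_{\bs}$. Put $\bp_0=m_0\bm1$. From $m_0=\tanh(\beta m_0)$ we get $\pi(\bsig)=e^{\beta\bsig\cdot\bp_0}/(2\cosh\beta m_0)^M$, so that $\frac12(\pi(\bsig)+\pi(-\bsig))=\rho_{\bp_0}(\bsig)$. Since $\rho_{\bp}$ is even in $\bsig$,
\[
g(\bp_0)-g(\bp)=\sum_\mu\big(\phi_0(m_0)-\phi_0(p^\mu)\big)+\sum_{\bsig}\rho_{\bp_0}(\bsig)\log\frac{\rho_{\bp_0}(\bsig)}{\rho_{\bp}(\bsig)} .
\]
The first sum is nonnegative by the definition of $m_0$, and the second by Jensen's inequality. So $\bp_0$ is a maximizer, and so is $-\bp_0$ because $g$ is even. At any maximizer $\bp$ both sums vanish. The first then gives $|p^\mu|=|m_0|$ for all $\mu$, by Lemma \ref{lem:m0}. The second gives $\rho_{\bp}(\bm1)=\rho_{\bp_0}(\bm1)$, that is, $|\sum_\mu p^\mu|=M|m_0|$. Hence $\bp=\pm\bp_0$.
\end{proof}

\end{document}
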